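# A Universal Filter for the Exact Recovery of Bounded Zero-Entropy Signals from Bounded K-Noise of Known Strength

Claude

*Autonomous unpublished manuscript*

*Occam filters, perfect filtering, dependent noise, entropy*

Let a bounded stationary signal of zero entropy be corrupted by bounded additive K-noise of zero mean. K-noise is stationary noise of completely positive entropy, and its dependence may decay arbitrarily slowly. Using lossy compression, we construct one filter that is told only the noise power and recovers every such signal exactly: its estimate of a fixed sample, from that noisy sample and the n before it, converges almost surely to the true value. If the filter is told the range of the noise instead, the signal needs no moments and the noise may have any mean. We also prove converses. Without the noise strength, no filter is consistent on this class, even in mean square. With only the power known, relaxing either boundedness assumption to finite power rules out almost sure recovery of a sample, although recovery in mean square survives. The results are asymptotic and carry no rates.

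## 1. Introduction

Natarajan (1994) proposed to filter a noisy signal by compressing it, with the allowed loss matched to the strength of the noise. The attraction of these Occam filters is that one number takes the place of a statistical model. His theorems concern independent noise and bound the average error. The idea behind them is much broader: whatever compresses should be separable from whatever does not.

Ergodic theory gives this idea a precise form. The signals that compress to a vanishing rate are the processes of zero entropy. The noises with no such part are the processes of completely positive entropy, or K-processes. Furstenberg (1967) showed that, under integrability, the sum of a zero-entropy signal and a K-noise determines the signal. His perfect filter is an existence statement. It depends on the laws of the two processes, and it reads the whole infinite record.

We ask whether one filter, reading finitely many samples, can achieve this in the limit for all such pairs, and what it must be told. We say that recovery is *exact* if the estimate of each fixed sample converges almost surely to its true value. It is *average* if the mean square error over the window tends to zero. For zero-entropy signals and zero-mean K-noise, the answer is as follows.

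| Known about the noise | Both bounded | Noise bounded, signal of finite power | Signal bounded, noise of finite power |
|---|---|---|---|
| Nothing | neither | neither | neither |
| Power | **exact** | average only | average only |
| Range | **exact** | **exact** | not applicable |

In the three exact cases the filter can be causal. Thus the single number that Natarajan asks for suffices for perfect filtering of bounded processes, and it cannot be learned from the data.

The difficulty lies in passing from average to exact recovery. Estimates whose average error vanishes may still be wrong infinitely often at every sample. The usual remedy is to pass to a subsequence with summable errors, but our errors depend on an unknown mixing rate. We make the *bit rates* summable instead, which the filter can enforce by a budget. The upper and lower limits of the estimates then belong to a system of zero entropy, so they are independent of the noise. A quantity that is independent of the noise, and always lies within the noise amplitude of the noisy sample, can only be the signal. When just the power is known, we first recover the range from the fact that the ranges of independent variables add.

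Part 1 describes the filters. Part 2 proves their convergence and the converses.

The closest earlier work is that of Natarajan and Furstenberg. Natarajan (1995) bounds the average error through the rate-distortion function of the noise. Our Theorem 1, on average recovery, is in that tradition and is the easy step here. Donoho (2002), Weissman and Ordentlich (2005), and Song, Özgür and Weissman (2025) study the average loss of compression-based filters for memoryless noise of known law. Frey, Manton and Zhu (2026) treat unknown channels for i.i.d. sequences. McGoff and Nobel (2020) and Lev, Peled and Peres (2015) recover signals of a known family from independent noise. Furstenberg's theorem was developed by Furstenberg, Peres and Weiss (1995), Bułatek, Lemańczyk and Lesigne (2005), and Garbit (2011), who removed integrability.

Ornstein (1978) and Morvai, Yakowitz and Györfi (1996) estimate the conditional law of a sample given its past, universally and almost surely. For finite-valued data and independent zero-mean noise, this already recovers the signal. For dependent noise it does not, since the past also predicts the noise. Our converses use diagonal constructions in the manner of Ryabko (1988) and Ornstein and Weiss (1990).

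# Part 1: The Filters

## 2. Preliminaries

A *process* is a stationary sequence indexed by the integers. Its entropy $h$ is the supremum of the entropy rates of its finite-valued stationary codings. Logarithms are to base 2. A *quantizer* is a measurable map with finitely many values.

A *signal* is a real process $X$ with $h(X)=0$. Periodic and almost periodic waves are examples, as are chirps with random phase and frequency.

A *K-noise* is a real process $N$ all of whose nonconstant finite-valued stationary codings have positive entropy rate. Every stationary function of an i.i.d. sequence is a K-noise. This includes band-limited noise obtained by filtering white noise, which can be perfectly predictable from its own past.

The pair $(X,N)$ is jointly stationary, and we observe $Y=X+N$. If $N$ is bounded, its *range* is $[c-b,c+b]$, where the endpoints are the essential infimum and supremum of $N_0$. We consider two cases.

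- **Case P.** $X$ and $N$ are bounded, $\mathbf E N_0=0$, and the filter is given $\sigma^2=\mathbf E N_0^2$.
- **Case R.** $X$ is any signal, $N$ is bounded, and the filter is given $b$ and $c$.

We use the following standard facts, due chiefly to Pinsker, Rokhlin and Sinai. See Rokhlin (1967) and Glasner (2003).

**(F1)** The joint entropy of countably many jointly stationary processes is at most the sum of their entropies.

**(F2)** In any stationary system, a K-noise is independent of every shift-invariant $\sigma$-field of zero entropy.

**(F3)** A K-noise is mixing. If $u_t=P(N_t)$ for a quantizer $P$, then $H(u_0\mid u_t,\ t\le -m)\to H(u_0)$ as $m\to\infty$.

**(F4)** A zero-entropy process that is a stationary function of $Y$ is measurable with respect to $(Y_t)_{t<0}$, up to null sets.

By (F2), $X$ and $N$ are independent. Almost every ergodic component of a signal is a signal. In proving almost sure convergence we may therefore assume that $X$ is ergodic, and then $(X,N)$ is ergodic by (F3).

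For an interval $I$ of integers, $Y_I$ denotes the samples in $I$. We write $\langle u,v\rangle_I$ for the average of $u_tv_t$ over $I$, and $\|u\|_I^2=\langle u,u\rangle_I$. The phrase *as $I$ grows* means as $|I|\to\infty$ over intervals containing $0$. The ergodic theorem holds in this sense, as one sees by splitting $I$ at $0$.

The *power* and *amplitude* distances between two sequences are their mean square difference and their largest absolute difference. For two processes they are $\mathbf E(Y_0-G_0)^2$ and $\operatorname{ess\,sup}|Y_0-G_0|$. A *compressor* for either distance is a measurable map from a finite sequence $y$ and a loss $D>0$ to a binary string $C(y,D)$. From this string and the length of $y$, a fixed decompressor produces a sequence within distance $D$ of $y$.

We call $C$ *frugal* if it has the following property. Let $(Y,G)$ be jointly ergodic, where $G$ has zero entropy and takes finitely many rational values. Then for every $D$ exceeding the distance between $Y$ and $G$,

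$$|C(Y_I,D)|/|I|\to0\quad\text{almost surely as } I \text{ grows}.$$

This is universality at rate zero, in the spirit of Ornstein and Shields (1990).

**Lemma 1:** For each of the two distances there is a frugal compressor that uses polynomially many arithmetic operations.

**Proof:** List, in order of size, all finite prefix codes whose source words are rational vectors of a common length. On an input of length $n$, consider the strings made of the index of one of the first $n$ codes, an offset, and a sequence of codewords. Such a string decodes to $n$ consecutive samples of the concatenated source words, starting at the offset. Output the shortest such string that meets the loss. Dynamic programming over positions and numbers of bits finds it. If there is none, output a rounding of each sample.

Given $\eta>0$, zero entropy provides a length $L$ and a prefix code for the $L$-blocks of $G$ with mean length at most $\eta L$. Encode $G_I$ at each of the $L$ offsets. The costs add up to the total code length of all $L$-blocks meeting $I$, which is at most $(\eta L+o(1))|I|$. So some offset costs at most $(\eta+o(1))|I|$ bits, and $G_I$ meets the loss once $I$ is long. □

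From now on we fix one frugal compressor for each distance and use it as a black box.

## 3. The Block Algorithm

Our first algorithm is Natarajan's filter, with a small slack in the loss that is chosen from the data.

```
Block Algorithm
input: a sequence y of length n, and a strength S
begin
    for k = 0, 1, ..., floor(log n):
        D_k = 2^(-k) * (ceil(2^k * S) + 1);
        w_k = C(y, D_k), where for the amplitude distance
              the samples are first clipped to [-k, k];
    take the largest k with |w_k| <= 2^(-k) * n (k = 0 if none);
    output the string w_k and its decompression;
end
```

## 4. Estimating the Noise Range

The exact filters work with the amplitude distance, so in Case P they need an estimate of the range. The largest residual of an average filter is of no use, since a few samples may be filtered badly. But the top of the noise and the top of the signal add up to the top of the data. A guess that is too low for one is therefore too high for the other, and counting reveals which.

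```
Range Algorithm
input: Y_I and the noise power
begin
    g = output of the Block Algorithm for the power distance,
        with S equal to the noise power;
    M = the largest sample of Y_I;
    top = sup { z : #{t : Y_t - g_t >= z} > #{t : g_t >= M - z} };
    bottom = minus the same quantity computed from -Y and -g;
    output c_I = (top + bottom)/2 and b_I = |top - bottom|/2;
end
```

In Case R we simply put $b_I=b$ and $c_I=c$.

## 5. The Two-Sided Algorithm

A *dyadic grid* divides the integers into blocks of length $2^j$ at each level $j\ge0$. Each block of level $j+1$ is the union of two blocks of level $j$. We compress every block, but keep the result only if its samples can pay for it. A sample offers one bit to the first block kept over it, half a bit to the second, and so on.

```
Two-Sided Algorithm
input: Y_t for -n <= t <= n
begin
    J = floor(log n);
    for each of the 2^J positions of a level-J block containing 0:
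        for its dyadic sub-blocks I, from shortest to longest:
            w(I) = string from the Block Algorithm on Y_I
                   for the amplitude distance, with S = b_I;
            a(t) = number of accepted shorter blocks containing t;
            accept I if |w(I)| <= sum of 2^(-a(t)) over t in I;
        note the decompressed value at time 0 of the longest
        accepted block containing 0 (Y_0 if there is none);
    output the median of the noted values, minus c_[-n,n];
end
```

The median over positions resembles the cycle spinning of Coifman and Donoho (1995). There are $O(n\log n)$ distinct blocks, so the algorithm makes $O(n\log^2n)$ calls to the compressors.

## 6. The Causal Algorithm

A causal filter cannot inspect a whole block before deciding whether to pay for it. We let it start each block on a small credit and stop when the credit runs out.

A *predictor* is a rational-valued function of finitely many preceding samples that is constant on the cells of a finite partition into rational boxes, possibly unbounded. Let $\psi_1,\psi_2,\dots$ list every predictor infinitely often. Put $b_j(t)=b_{[t-j,t]}$. Let $\mathrm{LZ}$ denote the code length of Ziv and Lempel (1978). Its rate converges almost surely to the entropy rate on every ergodic finite-valued process.

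The algorithm has separate stages $k=1,2,\dots$, and stage $k$ has rounds $j=k,k+1,\dots$. At the start of each stage, all samples are *unsettled*.

```
Round j of stage k
begin
    cut time into blocks of length 2^j, at an independent
        uniformly random offset;
    G_t = value of psi_j on the samples preceding t;
    call t a hit if |Y_t - G_t| <= b_j(t) + 2^(-k), else a miss;
    in each block, scan from the left. If the first m samples
    contain f misses and p unsettled hits, let
        cost   = LZ(G on these m samples) + log binomial(m, f),
        budget = 2^(j/2) + 2^(-k) * p;
    the run consists of the samples scanned before
        the cost first exceeds the budget;
    settle each unsettled hit t of the run with the value G_t;
end
```

By induction on $j$, what happens to time $0$ in rounds up to $j$ depends only on the offsets and on a bounded stretch of samples ending at $0$. Given $Y_{-n},\dots,Y_0$, let $J\le n$ be the last round for which this bound fits in the window. Take the value from the highest stage that settles time $0$ by round $J$, or $Y_0$ if there is none. The *Causal Algorithm* outputs the median of this value over the finitely many choices of offsets, minus $c_{[-n,0]}$. We make no claim about its running time.

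# Part 2: Theory

## 7. The $L_2$ Metric

**Lemma 2:** Run the Block Algorithm on $Y_I$ in either of the following settings.

(a) The distance is power, $X$ and $N$ have finite power, $\mathbf EN_0=0$, and $S=\sigma^2$.

(b) The distance is amplitude, $N$ is bounded, and $S=S_I\to b$ almost surely as $I$ grows.

Then almost surely, as $I$ grows, the selected $k$ tends to infinity. Hence the string has $o(|I|)$ bits, and the allowed loss tends to $\sigma^2$ or $b$ respectively.

**Proof:** Fix $k$. Eventually $D_k$ takes one of at most two fixed values, each exceeding the noise strength by at least $2^{-k}$. In (a), let $G$ be a quantization of $X$. In (b), let $G$ be a quantization of $X+c$ clipped to $[-k,k]$, and note that clipping does not increase distances. If the quantizer is fine enough, the distance from $G$ to the compressor's input process is below both values of $D_k$. By frugality, $k$ eventually passes the test. □

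The next lemma says that a short description cannot correlate with K-noise.

**Lemma 3:** Let $N$ be a K-noise of zero mean and finite power, and let $x$ be a fixed real sequence. Almost surely the following holds. Along any growing sequence of intervals $I$, if $g$ is decompressed from $o(|I|)$ bits and $\|g-x\|_I$ stays bounded, then $\langle N,g-x\rangle_I\to0$.

**Proof:** Let $n=|I|$ and $W=[-n,n)$. Let $d=g-x$ on $I$ and $d=0$ on the rest of $W$. Fix quantizers $P$ and $Q$, and put $u_t=P(N_t)$ and $v_t=Q(d_t)$. We first show that the empirical mutual information of $u$ and $v$ on $W$ tends to zero.

Fix $m$ and $\varepsilon>0$, and let $h_m$ be the entropy rate of $(u_{mt})_t$. This process is ergodic by (F3). Split $W$ into $2m$ progressions, by sign and by residue modulo $m$. Consider one of them, of length $n'=n/m+O(1)$.

The strings of at most $\varepsilon n/(2m)$ bits, with the $n$ positions of $I$, give at most $2n\,2^{\varepsilon n/(2m)}$ sequences $v$. For each $v$, counting by types shows that at most $n^{O(1)}2^{n'(h_m-3\varepsilon)}$ words on the progression have empirical conditional entropy below $h_m-3\varepsilon$ given $v$. Call a word *bad* if this happens for some $v$. For large $n$ there are at most $2^{n'(h_m-2\varepsilon)}$ bad words.

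The bad words of probability at most $2^{-n'(h_m-\varepsilon)}$ have total probability at most $2^{-\varepsilon n'}$, which is summable in $n$. By the Shannon–McMillan–Breiman theorem, applied forward or backward in time, the observed word eventually has probability at most $2^{-n'(h_m-\varepsilon)}$. By the Borel–Cantelli lemma, it is eventually not bad.

Conditional entropy is concave in the joint law. So the empirical conditional entropy of $u$ given $v$ on all of $W$ is eventually at least $h_m-3\varepsilon$. The empirical entropy of $u$ tends to $H(u_0)$, and $h_m\to H(u_0)$ by (F3). Hence the empirical mutual information tends to zero. By Pinsker's inequality, so does the empirical covariance of $u$ and $v$.

Now choose $P$ with $\mathbf E(N_0-u_0)^2\le\delta^2$, so that $|\mathbf Eu_0|\le\delta$. Let $Q$ round toward zero to a multiple of $1/M$ on $[-M,M]$, and vanish elsewhere. Then $|v_t|\le|d_t|$ and $|d_t-v_t|\le(1+d_t^2)/M$. If $\|d\|_W\le B$, the decomposition

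$$\langle N,d\rangle_W=\langle N-u,d\rangle_W+\langle u,d-v\rangle_W+\langle u,v\rangle_W$$

gives

$$\limsup|\langle N,d\rangle_W|\le\delta B+\max|P|\,\frac{1+B^2}{M}+\delta B .$$

Let $M\to\infty$ and then $\delta\to0$, through countably many values. Since $\langle N,d\rangle_I=2\langle N,d\rangle_W$, the lemma follows. □

**Theorem 1:** Let $X$ be a signal of finite power, and let $N$ be a zero-mean K-noise of finite power $\sigma^2$. Let $g$ be the output of the Block Algorithm on $Y_I$ for the power distance, with $S=\sigma^2$. Then $\|g-X\|_I\to0$ almost surely as $I$ grows.

**Proof:** We have

$$\|g-X\|_I^2=\|Y-g\|_I^2-\|N\|_I^2+2\langle N,g-X\rangle_I .\tag{1}$$

By Lemma 2, $\limsup\|Y-g\|_I^2\le\sigma^2$. By the ergodic theorem, $\|N\|_I^2\to\sigma^2$. The triangle inequality then shows that $\|g-X\|_I$ is bounded. Since $X$ is independent of $N$, we may condition on $X$ and apply Lemma 3 to the last term of (1). □

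**Corollary:** In Case P, $b_I\to b$ and $c_I\to c$ almost surely as $I$ grows.

**Proof:** Let $a=\operatorname{ess\,sup}X_0$ and $\beta=c+b$. By independence, $\operatorname{ess\,sup}Y_0=a+\beta$, so the largest sample $M$ tends to $a+\beta$. By Theorem 1, the empirical laws of $g$ and $Y-g$ converge weakly to the laws of $X_0$ and $N_0$.

Fix $z<\beta$. The fraction of samples with $Y_t-g_t\ge z$ is eventually bounded away from zero. The fraction with $g_t\ge M-z$ tends to zero, since $M-z$ has a limit above $a$. So the inequality in the Range Algorithm eventually holds at $z$.

For $z>\beta$ the two fractions exchange roles, and the inequality eventually fails. Its left side is nonincreasing in $z$ and its right side is nondecreasing. Hence *top* tends to $c+b$. In the same way *bottom* tends to $c-b$. □

## 8. The $L_\infty$ Metric

The following lemma turns summable rates into almost sure convergence.

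**Lemma 4:** Let $X$ be a signal and $N$ a bounded K-noise. Let $Z^1,Z^2,\dots$ be jointly stationary with $(X,N)$, and suppose $\sum_ih(Z^i)<\infty$. Let $\gamma_i$ be a function of the process $Z^i$ whose value is a real number or a blank. Suppose that almost surely $\gamma_i$ is not blank for infinitely many $i$, and that along these $i$,

$$\limsup|Y_0-\gamma_i|\le b .\tag{2}$$

Then $\gamma_i\to X_0+c$ almost surely along these $i$.

**Proof:** Let $\mathcal T=\bigcap_J\sigma(X,Z^J,Z^{J+1},\dots)$. This $\sigma$-field is shift-invariant. By (F1), its entropy is at most $\sum_{i\ge J}h(Z^i)$ for every $J$, and so is zero. By (F2) it is independent of $N$.

Let $L=\limsup(X_0+c-\gamma_i)$, taken along the indices that are not blank. Then $L$ is $\mathcal T$-measurable, and (2) gives

$$(N_0-c)+L\le b\quad\text{almost surely}.$$

For each $\eta>0$, the event $N_0-c>b-\eta$ has positive probability and is independent of $L$. Hence $\Pr\{L>\eta\}=0$, and $L\le0$ almost surely. The lower end of the range shows in the same way that the lower limit is at least zero. □

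**Theorem 2:** In Case P and in Case R, the output of the Two-Sided Algorithm converges to $X_0$ almost surely as $n\to\infty$.

**Proof:** Choose a uniformly random dyadic grid, independent of the data. The grid and the data are jointly stationary. Apply the acceptance rule to all its blocks. Whether a block $I$ is accepted depends only on $Y_I$.

Let $I_j$ be the block of level $j$ that contains $0$. Let $\gamma_j$ be its decompressed value at $0$ if it is accepted, and blank otherwise. We verify the hypotheses of Lemma 4.

*The rates are summable.* Inside a block of level $J$, the accepted strings have total length at most

$$\sum_t\left(1+\tfrac12+\tfrac14+\cdots\right)=2\cdot2^J .$$

Let $\lambda_j$ be the expected length of the string of a block of level $j$, counted as zero if the block is rejected. Taking expectations and letting $J\to\infty$ gives

$$\sum_j2^{-j}\lambda_j\le2 .\tag{3}$$

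Let $Z^j$ mark the left end of each block of level $j$ with its accepted string, or with a rejection symbol. A prefix code describes such a mark in at most $2\lambda_j+2$ bits on average. Therefore $h(Z^j)\le2^{-j}(2\lambda_j+2)$, which is summable by (3). Clearly $\gamma_j$ is a function of $Z^j$.

*Infinitely many $I_j$ are accepted.* Let $A(t)\le\infty$ be the number of accepted blocks that contain $t$. The budget of $I_j$ is at least

$$\sum_{t\in I_j}2^{-A(t)}=|I_j|\Big(\mathbf E\big[2^{-A(0)}\,\big|\,\mathcal I\big]+o(1)\Big),$$

where $\mathcal I$ is the invariant $\sigma$-field of the data and the grid. This conditional expectation is almost surely positive on the event $A(0)<\infty$. By the Corollary and Lemma 2, $|w(I_j)|=o(|I_j|)$. So on that event every long $I_j$ is accepted, which is a contradiction. Thus $A(0)=\infty$ almost surely.

*Condition (2) holds.* By Lemma 2, the loss allowed on $I_j$ tends to $b$, and $Y_0$ is eventually not clipped.

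Lemma 4 now shows that the value noted by the algorithm tends to $X_0+c$, for almost every realization of the data and the grid. Hence, for almost every realization of the data, it converges in probability over the grid. Its median over the positions therefore converges too. Finally, $c_{[-n,n]}\to c$. □

**Theorem 3:** In Case P and in Case R, the output of the Causal Algorithm on $Y_{-n},\dots,Y_0$ converges to $X_0$ almost surely as $n\to\infty$.

**Proof:** Run all stages and rounds on the infinite record. Fix a stage $k$, and let $p_j$ be the probability that time $0$ is settled in round $j$. Then $\sum_jp_j\le1$.

Let $E_j$ be the set of times that are unsettled before round $j$. The pair $(Y,E_j)$ is stationary and independent of the offset of round $j$. Define the *test run* of round $j$ by applying the rules of that round to the block $[0,2^j)$, whatever the actual offset. Averaging over the offset gives

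$$p_j=2^{-j}\,\mathbf E\{\text{number of samples settled by the test run}\}.\tag{4}$$

*Every sample is settled.* Let $E=\bigcap_jE_j$, and suppose $\Pr\{0\in E\}>0$. By the ergodic theorem, there are $\rho>0$ and an event $\Omega$ of positive probability on which $E$ has density at least $2\rho$ in the positive integers. Write $H_2$ for the binary entropy function, and choose $\delta>0$ with

$$3\delta<\min(\rho,\tfrac12),\qquad\delta+H_2(3\delta)<2^{-k}\rho .\tag{5}$$

Choose a rational-valued quantizer $Q$ such that $Q(X_0+c)$ is within $2^{-k-1}$ of $X_0+c$ with probability at least $1-\delta$. By Theorem 2, $X$ is a stationary function of $Y$. By (F4), it is measurable with respect to the past of $Y$. So for every $\delta'>0$ there is a predictor $\psi$, with values among those of $Q$, whose output $G$ satisfies

$$\Pr\{G_0\ne Q(X_0+c)\}\le\delta'.$$

Since $X$ has zero entropy, Fano's inequality gives $h(G)\le\delta$ when $\delta'$ is small. Fix such a $\psi$, with $\delta'\le\delta$.

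Let $F$ be the set of $t$ for which $|Y_t-G_t|>b_j(t)+2^{-k}$ for some $j\ge J$. Since $b_j(0)\to b$ almost surely, we can fix $J$ so that $F$ has density at most $3\delta$.

Consider the rounds $j\ge\max(J,k)$ with $\psi_j=\psi$. Put $f_m=|F\cap[0,m)|$. After $m$ samples of the test run, the cost minus the budget is at most

$$\mathrm{LZ}(G_{[0,m)})+mH_2\big(\min(f_m/m,\tfrac12)\big)-2^{-k}\big|(E\setminus F)\cap[0,m)\big|-2^{j/2}.$$

The first three terms do not depend on $j$. By (5), their sum tends to $-\infty$ almost surely on $\Omega$, so it is bounded above in $m$. Thus on $\Omega$, for all large such $j$, the test run lasts for the whole block and settles at least $\rho2^j$ samples.

By (4) and Fatou's lemma, $\liminf p_j\ge\rho\Pr\{\Omega\}$ along these infinitely many rounds. This contradicts $\sum_jp_j\le1$. So almost surely, stage $k$ settles time $0$ with some value $\gamma_k$.

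*The rates are summable.* Let $Z^{k,j}$ mark the left end of each block of round $j$ with the length of its run, the values of $G$ on the run, and the positions of the misses. A prefix code describes this mark using twice the cost of the run plus $O(j)$ bits. The cost is within the budget, so by (4),

$$h(Z^{k,j})\le2^{-j}\Big(2\big(2^{j/2}+2^{-k}2^jp_j\big)+O(j)\Big).$$

Let $Z^k=(Z^{k,j})_{j\ge k}$. By (F1), $h(Z^k)=O(2^{-k/2})$, which is summable in $k$. The process $Z^k$ determines the first round in which $0$ is a hit inside a run, and so determines $\gamma_k$.

*Conclusion.* We have $|Y_0-\gamma_k|\le b_j(0)+2^{-k}$ for some $j\ge k$, so (2) holds. By Lemma 4, $\gamma_k\to X_0+c$ almost surely. Each stage settles time $0$ in a finite round, so the stage used by the algorithm tends to infinity with $n$. We pass to the median over the offsets and subtract $c_{[-n,0]}$, as in Theorem 2. □

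**Remark 1:** If the signal takes its values in a known finite set, then rounding the output gives $X_0$ without error from some $n$ on.

**Remark 2:** Linear filtering cannot do this, even with the spectra known. Take the chirp $X_t=\cos2\pi(\alpha t^2+\beta t+\gamma)$, with $\beta$ and $\gamma$ independent and uniform on $[0,1)$. It has zero entropy, and its samples are uncorrelated with power $1/2$. In bounded i.i.d. noise of zero mean and power $\sigma^2$, the Wiener filter leaves error $\sigma^2/(1+2\sigma^2)$. The error of our filters tends to zero.

**Remark 3:** No larger class of bounded signals can be recovered from every bounded K-noise. Let $|X_t|\le a$, and let $N$ be i.i.d. uniform on $[-b,b]$ and independent of $X$. The samples of $Y$ then carry at most $\log(1+a/b)$ bits each about $X$. If $X_0$ is a function of $Y$, any quantization of $X_0$ can be guessed from a finite window with arbitrarily small error probability. Fano's inequality gives $h(X)\le\log(1+a/b)$. If this holds for every $b$, then $h(X)=0$.

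## 9. Limits of Universal Filtering

In this section a filter is any sequence of measurable functions $F_n$ of $Y_{-n},\dots,Y_n$. Both converses rest on the fact that order and randomness can imitate each other on a finite window.

Consider two families of processes of zero mean and unit power. The *binary* family consists of the processes with values $\pm1$. The *Gaussian* family consists of the Gaussian processes with atomless spectral measure. Call a member *ordered* if it has zero entropy, and *random* if it is a stationary function of an i.i.d. sequence.

Take a weighted sum of countably many independent members, with square-summable weights. If all the members are ordered, the sum is a signal by (F1). If all are random, the sum is again a function of an i.i.d. sequence, and so is a K-noise.

**Lemma 5:** Let $V$ belong to either family, and let $n$ and $\delta>0$ be given. The same family contains an ordered process and a random process whose laws on $[-n,n]$ are within $\delta$ of that of $V$ in total variation.

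**Proof:** In the binary family, take $L>2n/\delta$. For the ordered process, repeat one $L$-block of $V$ periodically, at a uniform offset. For the random process, mark each time independently with probability $1/L$, and start an independent copy of $V$ at each mark. Both constructions preserve the law of one sample. In both, the window contains a seam with probability at most $2n/L$, and otherwise has the law of $V$.

In the Gaussian family, the covariance matrix of the window is nonsingular. So its law varies continuously in total variation under weak convergence of the spectral measure. The atomless singular measures and the absolutely continuous measures are both weakly dense among symmetric probability measures. The former give processes of zero entropy; see de la Rue (1993). The latter give moving averages of white noise. □

**Theorem 4:** Consider all pairs of a bounded signal and a bounded zero-mean K-noise. No procedure that sees only $Y_{-n},\dots,Y_n$ is consistent in probability on this whole class for any one of the following: the sample $X_0$, the signal on the window in mean square, the noise power, or the noise amplitude $b$.

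**Proof:** Suppose there is such a procedure. Let $W$ be i.i.d. uniform on $[-1,1]$, and let $Y=V+W$ with $V$ binary and independent of $W$. If $V$ is ordered, we take $X=V$ and $N=W$. If $V$ is random, we take $X=0$ and $N=V+W$.

Say that the procedure *votes random* if, according to its task, it reports one of the following:

- a sample of magnitude at most $1/2$;
- a sequence of root mean square at most $1/2$;
- a power above $1$;
- an amplitude above $3/2$.

By consistency, the probability of this vote tends to $1$ when $V$ is random, and to $0$ when $V$ is ordered.

We construct binary processes $V^r$ and integers $n_1<n_2<\cdots$. For odd $r$, the process $V^r$ is ordered, and $n_r$ is so large that its entropy on $[-n_r,n_r]$ is at most $1/r$ per sample. For even $r$, it is random, and $n_r$ is so large that the procedure votes random with probability at least $1-2^{-r}$. By Lemma 5, we can choose $V^{r+1}$ within $2^{-r}$ of $V^r$ on $[-n_r,n_r]$.

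The finite-dimensional laws converge to those of a binary process $V$, which is within $2^{1-r}$ of $V^r$ on $[-n_r,n_r]$. For odd $r$, continuity of entropy gives

$$h(V)\le\frac1r+2^{1-r}+\frac1{2n_r+1}.$$

So $V$ is ordered. But on $V+W$ the procedure votes random at $n_r$ with probability at least $1-3\cdot2^{-r}$, for every even $r$. This contradicts consistency. □

**Remark 4:** Natarajan (1994) suggests reading the noise strength from the knee of the rate-distortion plot. Theorem 4 does not concern his setting of independent noise. It shows that no such calibration can work for all bounded K-noises.

**Theorem 5:** Fix $\sigma>0$. Among the pairs of a signal of finite power and a zero-mean K-noise of power $\sigma^2$, consider any one of these classes:

(i) the noise is bounded;

(ii) the signal is bounded;

(iii) both are Gaussian.

If $F_n\to X_0$ in probability for every pair in the class, then $F_n$ diverges almost surely for some pair in the class. In particular, no filter is exact on the whole class.

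**Proof:** By scaling, we may choose the value of $\sigma$. Use the binary family for (i) and (ii), and the Gaussian family for (iii). Build the data from independent members of the family:

$$Y=\sum_{l\ge1}\Big(2^{-l}B^l+4^{-l}\sum_{i=1}^{4^l}\big(V^{l,i}+\tilde V^{l,i}\big)\Big).\tag{6}$$

The series converges almost surely, since its terms are independent with summable variances. Call $B^l$ the *large* component of group $l$, and call the others *small*. A *world* labels each component as signal or noise, and gives it an ordered or a random law accordingly.

In the *default* labelling for (i) and (iii), the large components are noise and the small ones are signal. For (ii), the default is the reverse.

A *trial* for group $l$ selects one component from each of its $4^l$ pairs. It reverses the default labels of the selected components and of $B^l$. The selected components have total power $4^l\cdot16^{-l}=4^{-l}$, which equals the power of $2^{-l}B^l$. So a trial does not change the noise power. In the binary family, the large components have a bounded sum, and a trial changes only finitely many labels. Hence every world with the default labelling or a trial labelling belongs to the class.

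Number all the trials $r=1,2,\dots$, group by group. Let $X^{(r)}$ be the part of (6) that trial $r$ labels as signal. Given a world for trial $r$, choose $n_r>n_{r-1}$ so that in this world

$$\Pr\big\{|F_{n_r}-X^{(r)}_0|>\tfrac18\big\}\le2^{-r}.\tag{7}$$

Pass to a world for trial $r+1$ by replacing the laws of the finitely many components whose labels change. By Lemma 5, we can keep the sum of the changes in total variation on $[-n_r,n_r]$ below $2^{-r}$.

Each component is replaced finitely many times, and ends with a law of its default type. These final laws define a world in the class. On $[-n_r,n_r]$, the joint law of all its components is within $2^{1-r}$ of that in world $r$. So in the final world, the event in (7) has probability at most $3\cdot2^{-r}$. By the Borel–Cantelli lemma, almost surely $|F_{n_r}-X_0^{(r)}|\le1/8$ for all large $r$.

As $r$ runs through the trials for group $l$, the largest and smallest values of $X_0^{(r)}$ differ by

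$$4^{-l}\sum_{i=1}^{4^l}\big|V_0^{l,i}-\tilde V_0^{l,i}\big| .$$

In either family, this has mean at least $1$ and variance at most $2\cdot4^{-l}$. So almost surely it exceeds $1/2$ for all large $l$. Therefore $F_{n_r}$ varies by at least $1/4$ within every late group, and $F_n$ diverges. □

**Remark 5:** Class (i) is covered by Case R when the range is given. For unbounded signals, then, the two measures of noise strength are not interchangeable: the range permits exact recovery, and the power does not.

## 10. Conclusion

We have shown that one filter, told only the noise power, separates every bounded zero-entropy signal from every bounded zero-mean K-noise. It does so at each fixed sample, almost surely, and from the past and present alone. This is a universal form of Furstenberg's perfect filter that works from finite windows. The noise strength cannot be omitted, and with the power as the only information, neither boundedness assumption can be dropped.

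Compression is useful here because the filter can count its bits, although it cannot measure its error or the mixing rate of the noise. Our proofs give no speed of convergence. It remains to find rates when the complexity of the signal and the dependence of the noise obey explicit bounds.

## 11. References

Bułatek, W., Lemańczyk, M., and Lesigne, E. (2005). On the filtering problem for stationary random $\mathbb Z^2$-fields. IEEE Trans. Inform. Theory, Vol. 51.

Coifman, R. R., and Donoho, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics*, Springer.

de la Rue, T. (1993). Entropie d'un système dynamique gaussien: cas d'une action de $\mathbb Z^d$. C. R. Acad. Sci. Paris, Sér. I, Vol. 317.

Donoho, D. L. (2002). The Kolmogorov sampler. Tech. Rep., Dept. of Statistics, Stanford University.

Frey, M., Manton, J. H., and Zhu, J. (2026). Universal denoising without channel knowledge. arXiv:2607.28948.

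Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. Math. Systems Theory, Vol. 1.

Furstenberg, H., Peres, Y., and Weiss, B. (1995). Perfect filtering and double disjointness. Ann. Inst. H. Poincaré Probab. Statist., Vol. 31.

Garbit, R. (2011). A note on Furstenberg's filtering problem. Israel J. Math., Vol. 182.

Glasner, E. (2003). *Ergodic Theory via Joinings*. American Mathematical Society.

Lev, N., Peled, R., and Peres, Y. (2015). Separating signal from noise. Proc. London Math. Soc., Vol. 110.

McGoff, K., and Nobel, A. B. (2020). Empirical risk minimization and complexity of dynamical models. Ann. Statist., Vol. 48.

Morvai, G., Yakowitz, S., and Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. Ann. Statist., Vol. 24.

Natarajan, B. K. (1994). A general technique for filtering random noise. Tech. Rep. HPL-94-55, Hewlett-Packard Laboratories.

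Natarajan, B. K. (1995). Filtering random noise from deterministic signals via data compression. IEEE Trans. Signal Processing, Vol. 43.

Ornstein, D. S. (1978). Guessing the next output of a stationary process. Israel J. Math., Vol. 30.

Ornstein, D. S., and Shields, P. C. (1990). Universal almost sure data compression. Ann. Probab., Vol. 18.

Ornstein, D. S., and Weiss, B. (1990). How sampling reveals a process. Ann. Probab., Vol. 18.

Rokhlin, V. A. (1967). Lectures on the entropy theory of measure-preserving transformations. Russian Math. Surveys, Vol. 22.

Ryabko, B. Ya. (1988). Prediction of random sequences and universal coding. Problems of Information Transmission, Vol. 24.

Song, D., Özgür, A., and Weissman, T. (2025). The performance of compression-based denoisers. arXiv:2512.14539.

Weissman, T., and Ordentlich, E. (2005). The empirical distribution of rate-constrained source codes. IEEE Trans. Inform. Theory, Vol. 51.

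Ziv, J., and Lempel, A. (1978). Compression of individual sequences via variable-rate coding. IEEE Trans. Inform. Theory, Vol. 24.
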